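# The total uncertainty of Delaunay-based optimization with convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The derivative-free algorithm of Beyhaghi and Bewley for convex constraints is steered by a piecewise quadratic uncertainty function, built on a Delaunay triangulation of the datapoints and an exterior simplex. Suppose that the value of this function is recorded at each new datapoint, just before the point is inserted. We determine, up to a constant factor, how large the recorded sequence can be.

For every convex body in $\mathbb R^n$ and every choice of points, the recorded values are summable with exponent $(n+1)/2$. Those recorded on the boundary are summable with exponent $n/2$, and those on a uniformly nondegenerate $d$-dimensional edge with exponent $(d+1)/2$. Conversely, every positive sequence with a small enough sum of the same powers is dominated by the values recorded at suitable points. In particular, for points on the boundary of a convex body, listed in any order, the distances from each point to the convex hull of its predecessors are summable with the sharp exponent $n/2$.

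Two consequences for smooth problems are derived. With a target below the global minimum and uniformly Lipschitz interpolants, the convex hull of the datapoints approaches the feasible domain at the optimal worst-case rate in the number of boundary projections. With the exact target, an exact search, and interpolants with uniformly bounded gradients and Hessians, only $O(t^{-n/2})$ evaluations of the entire run exceed the minimum by $t$ or more.

**Keywords** Derivative-free optimization · Delaunay triangulation · Convex constraints · Convexly separated sequences · Cumulative regret

## 1 Introduction

In this paper, we study the uncertainty function that Beyhaghi and Bewley [4] use to solve the problem

$$\text{minimize } f(x) \text{ over } L=\{x\in\mathbb R^n \mid c_j(x)\le 0,\ 1\le j\le m\}, \tag{1}$$

where $n\ge2$, the $c_j$ are convex, and $L$ is compact with nonempty interior. Their algorithm extends a method for linear constraints [6]. At step $k$, the datapoints are triangulated together with the vertices of a simplex that surrounds $L$. The uncertainty $e^k(x)$ is the squared circumradius of the simplex containing $x$, minus the squared distance from $x$ to its circumcenter. A search based on $e^k$ selects a point, which may be projected to $\partial L$, and $f$ is evaluated at the resulting point $\xi_k$.

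The analysis in [4] bounds the error at termination. It does not address the total uncertainty that a run can encounter. We ask: **how large can the sequence $e^k(\xi_k)$ be, and how does this depend on where the points lie?** The question must allow arbitrary points, since a projected point need not optimize anything. On an interval of length $\ell$ with both ends sampled, the answer is the elementary inequality $\sum_k e^k(\xi_k)\le \ell^2/2$.

Three classes of earlier results bear on this question. Those in the first class concern Kriging and related statistical models. There, the total uncertainty along an arbitrary sequence is controlled by the information gain [12] or the eluder dimension [11], and regret bounds follow. Our result plays the same role for the Delaunay uncertainty.

Those in the second class are packing arguments, which control the distance from each point to its nearest predecessor (see, e.g., [13]). A point with $e^k(\xi_k)\ge t$ can lie within $O(t)$ of a predecessor. Packing thus bounds the number of such points only by $O(t^{-n})$ in $L$, and by $O(t^{-(n-1)})$ on $\partial L$. Sharp estimates for Delaunay refinement at prescribed points are given in [14].

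Those in the third class come from convex geometry. Sequences whose points stay away from the convex hull of their predecessors are the convexly separated sequences of [3]. A point at distance $\delta$ from the hull adds a cap of height $\delta$ to the unit parallel body of the hull. This standard volume argument shows that these distances are summable with exponent $(n+1)/2$. After lifting the datapoints to a paraboloid, it gives the exponent $(n+2)/2$ for $e^k(\xi_k)$. The order $\nu^{-2/(n-1)}$ for approximation by polytopes with $\nu$ vertices or facets goes back to [7, 8]. It is attained by certain adaptive schemes whose steps are comparable to the largest one available [1, 2, 9]. We borrow from [7, 8] the idea of measuring progress at a fixed distance outside the body.

We show that the correct exponent is $(n+1)/2$ in $L$, $n/2$ on $\partial L$, and $(d+1)/2$ on a uniformly nondegenerate $d$-dimensional edge (Theorem 1). The boundary result requires no smoothness. Up to a constant factor, these summability conditions are the only restrictions on the size of the recorded values (Theorem 2). For convexly separated sequences in convex position, the exponent improves from $(n+1)/2$ to the sharp value $n/2$ (Corollary 1). We know of no earlier source for these results. The boundary exponent matches the worst-case complexity $t^{-n/2}$ of smooth global optimization, which allows the projections of [4] to be accounted for without loss.

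Section 2 collects properties of the uncertainty function, and Sect. 3 proves the results just described. Section 4 applies them to the algorithm of [4], under the assumptions stated there. Section 5 gives two examples that show the role of the hypotheses, and Sect. 6 concludes.

## 2 The uncertainty function

In Sects. 2 and 3, $L$ is any compact convex set with nonempty interior, and $D$ is its diameter. The volume of the unit ball of $\mathbb R^d$ is $\omega_d$, with $\omega_0=1$, and $t_+=\max\{t,0\}$.

**Definition 1** The *exterior simplex* $\Delta_E$, with vertex set $E$, contains $L$ in its interior. Let $\rho>0$ be the distance from $L$ to $\partial\Delta_E$, and put $R=\operatorname{diam}(\Delta_E)^2/(2\rho)\ge D$. Given a nonempty finite set $S^0\subset L$ and points $\xi_0,\xi_1,\ldots\in L$, define
$$S^{k+1}=S^k\cup\{\xi_k\},\qquad T^k=S^k\cup E.$$
Let $\Delta_i^k$ be the simplices of a Delaunay triangulation of $T^k$, with circumcenters $z_i^k$ and circumradii $r_i^k$. Put
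$$e_i^k(x)=(r_i^k)^2-\|x-z_i^k\|^2.$$
The *uncertainty function* is $e^k(x)=e_i^k(x)$ for $x\in\Delta_i^k$.

The following facts are essentially contained in [4, 6].

**Lemma 1** *Let $x=\sum_l w_lV_l$ be a convex combination of the vertices of $\Delta_i^k$. Then*

$$\sum_l w_l\|V_l-z\|^2=\|x-z\|^2+e^k(x)\quad\text{for all } z\in\mathbb R^n, \tag{2}$$

$$e^k(x)=\max_{z\in\mathbb R^n}\{\operatorname{dist}(z,T^k)^2-\|z-x\|^2\}=\max_j e_j^k(x). \tag{3}$$

*Moreover, $r_i^k\le R$, and $e^k$ is $2R$-Lipschitz on $\Delta_E$.*

*Proof* The difference $\sum_l w_l\|V_l-z\|^2-\|x-z\|^2$ does not depend on $z$, and equals $e_i^k(x)$ at $z=z_i^k$. This gives (2). The left side of (2) is at least $\operatorname{dist}(z,T^k)^2$, and $\operatorname{dist}(z_j^k,T^k)=r_j^k$ for all $j$. This gives (3).

The simplex $\Delta_i^k$ has a vertex $v\in L$. Put $u=(z_i^k-v)/r_i^k$. Since $v+\rho u\in\Delta_E$, some $v'\in E$ satisfies $(v'-v)^Tu\ge\rho$. The inequality $\|v'-z_i^k\|\ge r_i^k$ then gives $\|v'-v\|^2\ge 2\rho r_i^k$, so $r_i^k\le R$. Finally, $e^k$ is continuous, and its gradient has norm at most $2R$ in each simplex. □

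**Definition 2** For a nonempty finite set $S\subset L$ and $x\in L$, put

$$\eta(x;S)=\max_{\|z-x\|\le D}G(z),\qquad G(z)=\operatorname{dist}(z,S)^2-\|z-x\|^2 .$$

Note that
$$G(z)=\min_{v\in S}\{\|v-x\|^2-2(v-x)^T(z-x)\}.$$
Thus $G$ is concave, $G(x)\ge0$, and $0\le\eta\le 3D^2$. Take $S=S^k$ and $x\in\Delta_i^k$. Then $e^k(x)\le G(z_i^k)$ and $\|z_i^k-x\|\le R$. Concavity along the segment from $x$ to $z_i^k$ gives

$$e^k(x)\le (R/D)\,\eta(x;S^k). \tag{4}$$

**Definition 3** The normal cone at $x\in L$ is
$$N(x)=\{w\mid w^T(v-x)\le0\ \ \forall v\in L\}.$$
For $1\le q\le n-1$ and $0<\theta\le1$, let $L_{q,\theta}$ be the set of those $x\in L$ for which there are a $q$-dimensional linear subspace $W$ and a unit vector $a\in W$ with
$$\{w\in W\mid\|w-a\|\le\theta\}\subset N(x).$$
Put $L_{0,\theta}=L$.

Note that $L_{1,1}=\partial L$. Suppose that exactly $q\le n-1$ continuously differentiable constraints are active at a point, with linearly independent gradients. Near that point, they define an *edge* of dimension $n-q$, which lies in $L_{q,\theta}$ for some $\theta>0$.

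## 3 Analysis of the total uncertainty

### 3.1 Upper bounds

All of the upper bounds are obtained from one potential.

**Definition 4** Fix $v_0\in S^0$ and $\theta\in(0,1]$. For finite $S$ with $v_0\in S\subset L$, define

$$\phi_S(z)=\sqrt{\operatorname{dist}(z,S)^2-\operatorname{dist}(z,L)^2},\qquad \Phi(S)=\int_{\|z-v_0\|\le 5D/\theta}\phi_S(z)\,dz .$$

Neither quantity increases when a point is added to $S$. Since $\phi_S(z)\le\|z-v_0\|$,

$$0<\Phi(S)\le \frac{n}{n+1}\,\omega_n\,(5D/\theta)^{n+1}. \tag{5}$$

The reason for the square root is the following identity. Its right side depends on the ball with center $\bar y$ and radius $r$ only through the power of the origin.

**Lemma 2** *For $d\ge1$, $\bar y\in\mathbb R^d$ and $r\ge\|\bar y\|$,*

$$\int_{\mathbb R^d}\big(r-\|y\|-\|y-\bar y\|\big)_+\,dy=\beta_d\,\big(r^2-\|\bar y\|^2\big)^{(d+1)/2},\qquad \beta_d=\frac{\omega_d}{2^d(d+1)} .$$

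*Proof* For $s>\|\bar y\|$, the set $\{y\mid\|y\|+\|y-\bar y\|\le s\}$ is an ellipsoid. It has one semiaxis $s/2$, and $d-1$ semiaxes $\frac12(s^2-\|\bar y\|^2)^{1/2}$. The integral therefore equals
$$\int_{\|\bar y\|}^r \omega_d\,2^{-d}\,s\,(s^2-\|\bar y\|^2)^{(d-1)/2}\,ds,$$
which is the stated value. □

The next lemma shows that this integrand bounds the decrease of $\phi_S$ on a whole family of parallel slices through the normal cone.

**Lemma 3** *Let $x\in L$, let $W$ be a linear subspace, and let $\bar z=x+\bar w+\bar y$ with $\bar w\in W$ and $\bar y\in W^\perp$. Assume that*
$$\eta=\operatorname{dist}(\bar z,S)^2-\|\bar z-x\|^2>0,$$
*and put $r=(\eta+\|\bar y\|^2)^{1/2}$. Let $w\in W$ be such that both $w$ and $w-\bar w$ belong to $N(x)$. Then, for all $y\in W^\perp$, the point $z=x+w+y$ satisfies*

$$\phi_S(z)-\phi_{S\cup\{x\}}(z)\ \ge\ \big(r-\|y\|-\|y-\bar y\|\big)_+ . \tag{6}$$

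*Proof* Take $x=0$. We may assume that the right side of (6) is positive. Write $v\in S$ as $v_1+v_2$, with $v_1\in W$ and $v_2\in W^\perp$. Since $v^Tw\le0$, we can define $h\ge0$ by $h^2=\|v_1\|^2-2v^Tw$. Then

$$\|v-z\|^2-\|w\|^2=h^2+\|v_2-y\|^2 .$$

Since $v^T(w-\bar w)\le0$, we also have $h^2\ge\|v_1\|^2-2v^T\bar w$. Thus

$$h^2+\|v_2-\bar y\|^2\ \ge\ \|v-\bar z\|^2-\|\bar w\|^2\ \ge\ \eta+\|\bar z\|^2-\|\bar w\|^2=r^2 .$$

Apply the triangle inequality in $W^\perp\times\mathbb R$ to the points $(v_2,h)$, $(y,0)$ and $(\bar y,0)$, and minimize over $v$. With $A=\operatorname{dist}(z,S)^2$, this gives

$$\sqrt{A-\|w\|^2}\ \ge\ r-\|y-\bar y\|\ >\ \|y\| . \tag{7}$$

In particular, $A>B$, where $B=\|z\|^2=\|w\|^2+\|y\|^2$.

Put $t=\operatorname{dist}(z,L)^2$. For $v\in L$, we have $(z-v)^Tw\ge\|w\|^2$, so $\|w\|^2\le t\le B$. The left side of (6) equals

$$\sqrt{A-t}-\sqrt{B-t}=\frac{A-B}{\sqrt{A-t}+\sqrt{B-t}},$$

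which increases with $t$. It is therefore at least $\sqrt{A-\|w\|^2}-\|y\|$, and (6) follows from (7). □

**Lemma 4** *If $x\in L_{q,\theta}$ and $d=n-q$, then*

$$\Phi(S)-\Phi(S\cup\{x\})\ \ge\ \omega_qD^q\,\beta_d\;\eta(x;S)^{(d+1)/2}. \tag{8}$$

*Proof* Assume that $\eta(x;S)>0$, and let $\bar z$ attain the maximum in Definition 2. Take $W$ and $a$ from Definition 3; if $q=0$, take $W=\{0\}$ and $a=0$. In the notation of Lemma 3, $\|\bar w\|\le D$, $\|\bar y\|\le D$ and $r\le2D$.

The ball of $W$ with center $2Da/\theta$ and radius $2D$ lies in $N(x)$. Thus Lemma 3 applies to every $w$ in the concentric ball of radius $D$.

These $w$ satisfy $\|w\|\le3D/\theta$, and the right side of (6) vanishes unless $\|y\|\le 3D/2$. All points $z$ that contribute are therefore within $4D/\theta$ of $x$, and within $5D/\theta$ of $v_0$. Integrating (6) over $y$ by Lemma 2, and then over $w$, gives (8). □

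**Theorem 1** *Let $0\le q\le n-1$, $d=n-q$ and $0<\theta\le1$. Every finite or infinite sequence $\xi_k$ in $L$ satisfies*

$$\sum_{k:\ \xi_k\in L_{q,\theta}} e^k(\xi_k)^{(d+1)/2}\ \le\ n\,(10/\theta)^{n+1}\,(RD)^{(d+1)/2}. \tag{9}$$

*In particular,*

$$\sum_k e^k(\xi_k)^{\frac{n+1}2}\le n\,10^{n+1}(RD)^{\frac{n+1}2},\qquad \sum_{k:\ \xi_k\in\partial L}e^k(\xi_k)^{\frac n2}\le n\,10^{n+1}(RD)^{\frac n2}. \tag{10}$$

*Proof* Sum (8) over the indicated steps; the other steps do not increase $\Phi$. By (5) and the inequality $\omega_n\le\omega_q\omega_d$,

$$\sum_{k:\ \xi_k\in L_{q,\theta}}\eta(\xi_k;S^k)^{(d+1)/2}\le n\,2^d\,(5/\theta)^{n+1}D^{d+1}\le n\,(10/\theta)^{n+1}D^{d+1}. \tag{11}$$

Now (9) follows from (4). For (10), take $\theta=1$ and $q=0,1$. □

### 3.2 Attainable sequences

**Theorem 2** *Let $1\le d\le n$, and let $A\subset L$ contain a bi-Lipschitz image of a $d$-dimensional ball. There is a constant $c>0$, depending on $A$ and $T^0$, with the following property. For every finite or infinite sequence $a_k>0$ with $\sum_k a_k^{(d+1)/2}\le c$, there are points $\xi_k\in A$ such that $e^k(\xi_k)\ge a_k$ for all $k$.*

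*Proof* After passing to a smaller ball and rescaling, we have a map $\psi$ from the closed unit ball of $\mathbb R^d$ into $A$, with bi-Lipschitz constant $\Lambda$, such that $z_*=\psi(0)\notin T^0$. Put
$$r=\min\{1/\Lambda,\ \operatorname{dist}(z_*,T^0)\}.$$

For each unit vector $u\in\mathbb R^d$ and $0\le t\le r^2/2$, continuity gives a point $X(u,t)=\psi(su)$, with $0<s\le1$, such that

$$\|X(u,t)-z_*\|^2=r^2-t .$$

Necessarily $s^2\ge r^2/(2\Lambda^2)$. Since $\|su-s'u'\|^2\ge ss'\|u-u'\|^2$, it follows that

$$\|X(u,t)-X(u',t')\|^2\ge\gamma\|u-u'\|^2,\qquad \gamma=r^2/(2\Lambda^4). \tag{12}$$

Define functions $H_k$ on the unit sphere of $\mathbb R^d$ as follows. Start with $H_0=0$. Let $u_k$ minimize $H_k$, and put

$$t_k=H_k(u_k)+2a_k,\qquad H_{k+1}(u)=\max\{H_k(u),\ t_k-\gamma\|u-u_k\|^2\}.$$

By the choice of $u_k$,
$$0\le H_{k+1}(u)-H_k(u)\le(2a_k-\gamma\|u-u_k\|^2)_+ .$$
The mean of the right side over the sphere is at most $Ca_k^{(d+1)/2}$, where $C$ depends on $d$ and $\gamma$. This includes the case $d=1$, in which the sphere has two points. The minimum of $H_k$ does not exceed its mean, so
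$$t_k\le Cc+2c^{2/(d+1)}\le r^2/2$$
if $c$ is small enough. We can therefore define $\xi_k=X(u_k,t_k)$.

For $z=(z_*+\xi_k)/2$ and any $v$,

$$2\big(\|v-z\|^2-\|\xi_k-z\|^2\big)=\|v-z_*\|^2-\|\xi_k-z_*\|^2+\|v-\xi_k\|^2 .$$

If $v\in T^0$, the right side is at least $t_k\ge2a_k$. If $v=\xi_j$ with $j<k$, then by (12) it is at least
$$t_k-t_j+\gamma\|u_k-u_j\|^2\ \ge\ t_k-H_k(u_k)=2a_k .$$
Thus (3) gives $e^k(\xi_k)\ge a_k$. □

*Remark 1* Theorem 2 applies to $L$ with $d=n$, and to the edges described after Definition 3. It also applies to $\partial L$ with $d=n-1$, since $\partial L$ is locally a Lipschitz graph. In each case, a positive multiple of a sequence $a_k>0$ is dominated by some recorded sequence if and only if $\sum a_k^{(d+1)/2}<\infty$. In particular, the largest possible number of steps with $e^k(\xi_k)\ge t$ has exact order $t^{-(d+1)/2}$ as $t\to0$.

### 3.3 Points in convex position

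**Corollary 1** *Let $\xi_0,\xi_1,\ldots$ lie on the boundary of a convex body of diameter $D$ in $\mathbb R^n$, where $n\ge2$. Put $\delta_k=\operatorname{dist}(\xi_k,\operatorname{conv}\{\xi_0,\ldots,\xi_{k-1}\})$. Then*

$$\sum_{k\ge1}\delta_k^{\,n/2}\le n\,10^{n+1}(D/2)^{n/2}.$$

*Conversely, there is $c_n>0$ such that, for every positive sequence with $\sum_{k\ge1} a_k^{n/2}\le c_n$, some sequence on the unit sphere has $\delta_k\ge a_k$ for all $k\ge1$.*

*Proof* Take $\{\xi_0\}$ as the initial set, and let $S=\{\xi_0,\ldots,\xi_{k-1}\}$. If $\delta_k>0$, there is a unit vector $u$ with $(\xi_k-v)^Tu\ge\delta_k$ for all $v\in S$. Taking $z=\xi_k+Du$ in Definition 2 gives $\eta(\xi_k;S)\ge2D\delta_k$. The inequality now follows from (11) with $q=\theta=1$.

For the converse, let $L$ be the unit ball, with a fixed exterior simplex. For points on the sphere,
$$G(z)=\min_{v\in\operatorname{conv}S}2(\xi_k-v)^Tz\le2\|z\|\,\delta_k .$$
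By (4), the uncertainty recorded at $\xi_k$ is at most a constant times $\delta_k$. Theorem 2, with $d=n-1$, completes the proof. □

## 4 Convergence analysis

We now return to problem (1). Put $g=\max_jc_j$ and $f^*=\min_Lf$. Let $p^k$ interpolate $f$ on $S^k$, and let $y_0$ be the target value supplied by the user.

**Definition 5** A simplex of the triangulation is a *boundary simplex* if it has a vertex in $E$. The union of the other simplices is denoted $\Omega^k$. If a simplex has exactly one vertex in $E$, the facet opposite this vertex is a *face*. For a convex combination $x=\sum_lw_lV_l$ of the vertices of a face $F$, the *linearized constraint function* is
$$g_F(x)=\max_j\sum_lw_lc_j(V_l).$$
By convexity, $g(x)\le g_F(x)\le0$.

A *candidate* is a pair $(x,b)$ such that either $x\in\Omega^k$ and $b=e^k(x)$, or $x$ lies on a face $F$ and $b=-g_F(x)$. The largest $b$ among all candidates is denoted $u_k$.

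We use two properties of the initialization in [4].

- The set $S^0$ contains a point $O$, with $g(O)<0$, that is never a vertex of a boundary simplex [4, Algorithm 2 and Lemma 2]. Thus $O\in\Omega^k$.
- Each $v\in E$ satisfies $\|v-O\|>2\max_{x\in L}\|x-O\|$. This is condition (10) of [4], taken with strict inequality.

The circumcenter $z$ of a boundary simplex with vertex $v\in E$ satisfies $\|v-z\|\le\|O-z\|$. Hence $\|v-O\|\le2\|z-O\|$, and $z\notin L$.

**Algorithm 1** (step $k$ of [4, Algorithm 3])

1. If $p^k(x)\le y_0$ for some candidate, let $x_k$ minimize $p^k$ over $L$, and put $b_k=0$. Otherwise, let $(x_k,b_k)$ minimize the ratio $(p^k(x)-y_0)/b$ over the candidates with $b>0$.
2. If $x_k$ lies in the closed circumball of a boundary simplex, choose one such simplex. Let $\xi_k$ be the point where the segment from $x_k$ to its circumcenter leaves $L$; the step is then called *projected*. Otherwise, put $\xi_k=x_k$.
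3. Evaluate $f(\xi_k)$, and update the triangulation incrementally.

The test in step 1 is read in accordance with (17a) of [4]. The particular choice of simplex in step 2 plays no role below, and neither does the stopping tolerance.

We also allow an *inexact* step 1. It returns either a point $x_k\in L$ with $p^k(x_k)\le y_0$, together with $b_k=0$, or a candidate with $b_k>0$. The accuracy required is stated in each theorem.

**Assumption 1** The functions $f$ and $c_j$ are $C^2$ near $L$, and their gradients and Hessians have norm at most $M$ on $L$.

**Assumption 2** Each $p^k$ is $M$-Lipschitz on $L$.

**Assumption 3** Each $p^k$ is $C^2$ near $L$, with $\|\nabla^2p^k\|\le M$ on $L$.

Assumptions 1 and 2 are in force throughout this section. Assumption 3 is two-sided, and thus stronger than the one-sided Hessian bound in [4]; it is used only in Lemma 7 and Theorem 4. The positive constants $c$ and $C$ may depend on $L$, $T^0$, $g(O)$, $M$, $f^*-y_0$ and the number $K$ below, but not on $k$.

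The first lemma restates the interior projection estimate of [4, Lemma 3].

**Lemma 5** *For each $x\in L$, there is a candidate $(x_I,b)$ with $x_I\in\Omega^k$ and*
$$\|x-x_I\|+e^k(x_I)\le Cb .$$

*Proof* If $x\in\Omega^k$, take $x_I=x$ and $b=e^k(x)$. Otherwise, let $x_I$ be the point of $[O,x]\cap\Omega^k$ nearest to $x$. It lies on $\partial\Omega^k$, and hence on a face $F$. Convexity of $g$ on $[O,x]$ gives
$$\|x-x_I\|\le D\,|g(x_I)|/|g(O)| .$$
Taylor's formula for the $c_j$, together with (2), gives
$$-g(x_I)\le-g_F(x_I)+\tfrac M2e^k(x_I).$$
Take $b=\max\{e^k(x_I),-g_F(x_I)\}$. □

**Lemma 6** *At every step, exact or inexact,*
$$\|\xi_k-x_k\|+e^k(x_k)+b_k\le Ce^k(\xi_k).$$

*Proof* If the step is not projected, $x_k$ lies in no boundary simplex. It is then an interior point of $\Omega^k$, and $b_k\le e^k(x_k)=e^k(\xi_k)$.

Suppose that the step is projected using $\Delta_i^k$, and put $\ell=\|\xi_k-x_k\|$. This simplex has a vertex in $E$ and a vertex in $L$, so $r_i^k\ge\rho/2$. Also, $\|\xi_k-z_i^k\|\le r_i^k-\ell$. By (3),

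$$e^k(\xi_k)\ \ge\ (r_i^k)^2-(r_i^k-\ell)^2\ \ge\ r_i^k\ell\ \ge\ \rho\ell/2 .$$

By Lemma 1, $e^k(x_k)\le e^k(\xi_k)+2R\ell$. Finally, if $b_k=-g_F(x_k)$, then $b_k\le g(\xi_k)-g(x_k)\le M\ell$, because $g(\xi_k)=0$. □

**Lemma 7** *Under Assumption 3, $|f(x)-p^k(x)|\le Ce^k(x)$ for all $x\in L$, including points outside $\Omega^k$.*

*Proof* Let $\lambda$ be the first-order Taylor polynomial of $f-p^k$ at $x$. For $v\in S^k$, interpolation gives $|\lambda(v)|\le M\|v-x\|^2$. For $v\in E$, we have $\|v-x\|\ge\rho$, so
$$|\lambda(v)|\le2MD+2M\|v-x\|\le C\|v-x\|^2 .$$
Average over the vertices of a simplex containing $x$, with the barycentric weights of $x$, and use (2) with $z=x$. □

The next theorem quantifies the growth of the convex hull of the datapoints. Its hypothesis on the search holds for the exact search, and also under the weaker conditions (17) of [4].

**Theorem 3** *Let $y_0<f^*$. Assume that, at each step, either $p^k(x_k)\le y_0$, or the ratio at $(x_k,b_k)$ is at most the ratio at some candidate with $b=u_k$. Let $\nu_k$ be the number of projected steps among the first $k$, and let $h_k$ be the Hausdorff distance between $\operatorname{conv}S^k$ and $L$. Then, whenever $\nu_k\ge1$,*

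$$h_k\le C\,\nu_k^{-2/(n-1)},\qquad \nu_k\le C\,k^{(n-1)/n}. \tag{13}$$

*If the run is infinite, then $h_k\to0$.*

*Proof* Put $\tau=f^*-y_0$. The $p^k$ and $u_k$ are uniformly bounded. By Assumption 2 and the hypothesis on the search,

$$\tau-M\operatorname{dist}(x_k,S^k)\ \le\ p^k(x_k)-y_0\ \le\ Cb_k/u_k .$$

If $\operatorname{dist}(x_k,S^k)\le\tau/(2M)$, this gives $b_k\ge cu_k$. Otherwise, (3) gives
$$e^k(x_k)\ge\min\{\rho,\tau/(2M)\}^2\ge cu_k .$$
In both cases, Lemma 6 yields

$$e^k(\xi_k)\ge cu_k . \tag{14}$$

By Lemma 5, $h_k\le Cu_k$. Together with (10) and (14), this shows that $h_k\to0$.

Take $\theta=1$ in Definition 4, and let $\|z-v_0\|\le5D$. Apply Lemma 5 to the point of $L$ nearest to $z$, and then apply (2) to a simplex of $\Omega^k$ containing $x_I$. This gives

$$\operatorname{dist}(z,S^k)^2\le\|x_I-z\|^2+e^k(x_I)\le\operatorname{dist}(z,L)^2+Cu_k . \tag{15}$$

Hence $\Phi(S^k)\le C\sqrt{u_k}$.

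Now fix $k$, and put $\nu=\nu_k$. For $1\le j\le\nu$, let $\Psi_j$ and $U_j$ be the values of $\Phi$ and $u$ just before the $j$th projected step. Put $\Psi_{\nu+1}=\Phi(S^k)$. By (4), (14) and Lemma 4 with $q=1$,

$$\Psi_j-\Psi_{j+1}\ \ge\ c\,U_j^{n/2}\ \ge\ c'\,\Psi_j^{\,n}. \tag{16}$$

By convexity of $s\mapsto s^{1-n}$, it follows that $\Psi_{j+1}^{1-n}-\Psi_j^{1-n}\ge(n-1)c'$. Thus $\Psi_j\le Cj^{-1/(n-1)}$. Summing the first inequality of (16) over $\lceil\nu/2\rceil\le j\le\nu$, we find an index $j$ with

$$U_j\le C\nu^{-2/(n-1)}. \tag{17}$$

Since $h_k$ is nonincreasing, $h_k\le CU_j$, which proves the first bound in (13).

By (15), at most $|S^0|+k$ balls of radius $C\sqrt{U_j}$ cover $L$. Thus $U_j\ge ck^{-2/n}$. Comparing with (17) proves the second bound. □

*Remark 2* Unprojected points lie in the current convex hull, so $\operatorname{conv}S^k$ has at most $|S^0|+\nu_k$ vertices. When $L$ is a ball, no polytopes with this many vertices achieve a better order than the first bound in (13) [7, 8].

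The last theorem controls all evaluations of a run. It concerns an attainable target, and in particular the case $y_0=f^*$.

**Theorem 4** *Let $y_0\ge f^*$, let Assumption 3 hold, and put $\epsilon_k=(f(\xi_k)-y_0)_+$.*

*(a) If $p^k(x_k)-y_0\le Kb_k$ at every step, for a fixed $K>0$, then*

$$\sum_{k\text{ projected}}\epsilon_k^{\,n/2}\le C,\qquad \sum_k\epsilon_k^{\,(n+1)/2}\le C .$$

*(b) Assume in addition that each unprojected $x_k$ is a local minimizer of $p^k$ if $p^k(x_k)\le y_0$, and of $(p^k-y_0)/e^k$ otherwise. Then, for all $t>0$ and $N\ge2$,*

$$\#\{k\mid\epsilon_k\ge t\}\le Ct^{-n/2},\qquad \sum_{k<N}\epsilon_k\le\begin{cases}C\log N,&n=2,\\ CN^{1-2/n},&n\ge3.\end{cases}$$

*(c) Algorithm 1 with an exact search satisfies the hypotheses of (a) and (b), for some $K$ independent of $k$.*

*Proof* (a) By Lemmas 6 and 7,

$$\epsilon_k\le M\|\xi_k-x_k\|+Ce^k(x_k)+Kb_k\le Ce^k(\xi_k).$$

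Projected points lie on $\partial L$, so both bounds follow from (10).

(b) By (a), at most $Ct^{-n/2}$ projected steps have $\epsilon_k\ge t$. For the other steps we use a stationarity estimate, of a kind that also appears in [5].

Let $x_k\in\Delta_i^k$ be unprojected, so that it is interior to $\Omega^k$. Put $\sigma=0$ if $p^k(x_k)\le y_0$. Otherwise, put $\sigma=(p^k(x_k)-y_0)/e^k(x_k)\le K$. Define
$$\varphi=p^k-y_0-\sigma e_i^k .$$
By (3), $e_i^k\le e^k$, with equality at $x_k$. Thus, in either case, $x_k$ is a local minimizer of $\varphi$, and $\varphi(x_k)\le0$. Since $e_i^k\le0$ on $S^k$, Taylor's formula gives

$$f(v)-y_0\le\varphi(v)\le(K+M/2)\,\|v-x_k\|^2\qquad\text{for all }v\in S^k .$$

The unprojected points with $\epsilon_k\ge t$ are therefore pairwise at distance at least $c\sqrt t$. There are none if $t>MD$, and at most $Ct^{-n/2}$ otherwise. This proves the first bound. It shows that the $j$th largest of the $\epsilon_k$ is at most $Cj^{-2/n}$, which gives the second.

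(c) The condition in (b) is immediate, as is the condition in (a) when $p^k(x_k)\le y_0$. Otherwise, $p^k>y_0$ at every candidate. Apply Lemma 5 to a global minimizer $x^*$. By Lemma 7,

$$0<p^k(x_I)-y_0\le p^k(x_I)-f(x^*)\le Ce^k(x_I)+M\|x_I-x^*\|\le Kb$$

for a suitable constant $K$. Thus $b>0$, and the minimal ratio is at most $K$. □

*Remark 3* No deterministic method improves the order $t^{-n/2}$ in the worst case, even if $f^*$ is known. This is the classical argument of [10]. A well of depth $t$, radius of order $\sqrt t$ and bounded curvature can be hidden from the first $ct^{-n/2}$ evaluations of an otherwise constant function.

*Remark 4* Smoothness of the $c_j$ is used only to compare $g_F$ with $g$ in Lemma 5. Suppose that the face search uses $-g$ in place of $-g_F$. Then the proofs of Theorems 3 and 4 apply to any convex $g:\mathbb R^n\to\mathbb R$ that defines $L$, is $M$-Lipschitz on $L$, and has $g(O)<0$. This includes the largest eigenvalue of an affine symmetric matrix function, and thus covers the linear matrix inequalities left open in [4, footnote 1].

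## 5 Results

Two explicit examples show that the convexity in Corollary 1, and the local minimization in Theorem 4(b), cannot be dropped.

### 5.1 Role of convexity

One might suspect that the boundary exponent $n/2$ reflects only the dimension of $\partial L$. This is false for $n=3$.

Let $N$ be a positive integer, and put $t=N^{-4}$. In coordinates $(\alpha,\beta,\zeta)$, consider the 1-Lipschitz surface $\beta=\operatorname{dist}(\alpha,2N^{-2}\mathbb Z)$ and the function
$$Q=\zeta+\alpha^2+N^2\beta^2 .$$
For integers $0\le i<N^2$, $0\le j<N$ and $0\le l<N^4$, take the point of this surface with

$$\beta=jN^{-3},\qquad \alpha=2iN^{-2}+\beta,\qquad Q=lt .$$

These $N^7$ points lie in a fixed bounded set, and $\|\nabla Q\|\le5$ at each of them. List them in order of nondecreasing $l$. If $v$ precedes $x$, then

$$\nabla Q(x)^T(x-v)=Q(x)-Q(v)+(\alpha_x-\alpha_v)^2+N^2(\beta_x-\beta_v)^2\ \ge\ t .$$

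Every point after the first is thus at distance at least $t/5$ from the convex hull of its predecessors. Consequently, $\sum\delta_k^{3/2}\ge5^{-3/2}(N^7-1)N^{-6}$, which is unbounded in $N$. Corollary 1 therefore has no analogue for uniformly Lipschitz surfaces.

### 5.2 Role of the local minimization

It is observed in [4, Sect. 3.1] that the Newton minimization of the search function can be omitted without losing convergence. We show that, for the threshold rule of Theorem 4(a), omitting local minimization raises the worst-case count from order $t^{-n/2}$ to exactly order $t^{-(n+1)/2}$.

Let $L$ be the unit ball. Let $S^0$ consist of $O=0$ and the vertices $V_j$ of an inscribed regular simplex, and let $E=\{-\kappa nV_j\}$ with $\kappa>1$. A Delaunay circumball containing $O$ has $O$ on its sphere. Its center $z$ then satisfies $z^TV_j\le1/2$ for all $j$, so $\|z\|\le n/2$, and the ball contains no point of $E$. Hence a small ball $A$ about $O$ misses all boundary circumballs. Points inserted in $A$ are not projected, and they leave the boundary simplices unchanged.

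Apply Theorem 2 to $A$, with $d=n$ and $a_k=t/K$. This gives $\lfloor c(K/t)^{(n+1)/2}\rfloor$ points with $Ke^k(\xi_k)\ge t$. By construction, these points and those of $S^0$ are at distance at least $r/\sqrt2$ from $z_*$.

Let $\chi$ be smooth and nondecreasing, with $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$. For $t\le r^2/2$, take

$$f(x)=t\,\chi\big(\|x-z_*\|^2/t\big),\qquad y_0=f^*=0 .$$

All observed values equal $t$, so we may take $p^k\equiv t$. Assumptions 1–3 hold with $M$ independent of $t$. Every step satisfies $p^k(\xi_k)-y_0\le Ke^k(\xi_k)$ and has $\epsilon_k=t$. The exponent $(n+1)/2$ in Theorem 4(a) is therefore sharp.

## 6 Conclusions

The total uncertainty along an arbitrary sequence of datapoints has been determined, up to constant factors. The main findings are the following.

- In the feasible domain, on its boundary, and on a uniformly nondegenerate edge, the only restriction is summability with exponent $(d+1)/2$, where $d$ is the dimension of the set sampled.
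- For points in convex position, the distances to the convex hull of the preceding points are summable with the sharp exponent $n/2$.
- Under the assumptions of Sect. 4, the boundary projections of [4] approximate the domain at the optimal worst-case rate when $y_0<f^*$. When $y_0=f^*$ and the search is exact, the number of evaluations with error at least $t$ has the optimal worst-case order.

The constants obtained grow exponentially with $n$. The uniform bounds on the interpolants are hypotheses, which must be checked for the interpolation method chosen. We have not determined whether the slow boundary sequences of Theorem 2 can arise under an exact search near a nondegenerate constrained minimizer.
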